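# The Number of Steps in the Solution Path of Penalized Wilcoxon Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We count the steps in the exact solution path of $\ell_1$-penalized Wilcoxon rank regression. For a fixed number $p$ of covariates, the count divided by $n(n-1)/2$ converges almost surely to an explicit constant. This holds for regular continuous designs with all moments, error densities of bounded variation, and convergent, possibly data-dependent, penalty weights, provided the population path is nondegenerate. For well-conditioned Gaussian data and equal weights, the expected count is $O(n^2\sqrt p)$ whenever $p\le n/2$. This order is attained by dense signals when $p/n$ is below a small constant, so it can be as large as $n^{5/2}$. If the Gaussian covariates have identity covariance and $p=o(n)$, the fixed-dimension formula gives the expected count up to $o(n^2\sqrt p)$.

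**Key words and phrases:** Adaptive lasso, path-following algorithm, permutahedron, random tiling, rank regression.

## 1. Introduction

Suppose that independent and identically distributed observations satisfy
$$y_i=a^0+x_i^T\beta^0+\varepsilon_i,\qquad i=1,\dots,n,$$
where $x_i\in\mathbb R^p$ is independent of $\varepsilon_i$, which has density $f$. For each of the $M=n(n-1)/2$ pairs $e=\{i<j\}$, put $x_e=x_i-x_j$, $y_e=y_i-y_j$ and $r_e(b)=y_e-x_e^Tb$. Up to a factor, $L(b)=\sum_e|r_e(b)|$ is the Wilcoxon dispersion of Jaeckel (1972). The penalized rank (PR) estimator is
$$\hat\beta_\lambda=\operatorname*{argmin}_b\ L(b)+M\lambda\sum_{j=1}^p\hat w_j|b_j|. \tag{1.1}$$
Unit weights give the rank lasso of Wang, Peng, Bradic, Li and Wu (2020). The adaptive weights are $\hat w_j=1/|\tilde\beta_j|$, where $\tilde\beta$ minimizes $L$.

Leng (2010) replaced $L$ by a quadratic centered at $\tilde\beta$ and called the result R³. He preferred it to PR on computational grounds: in an example with $n=20$ and $p=3$, R³ took three steps and PR took 145. He also noted that the dependence among pairs complicates the PR path. The R³ path is an ordinary lasso path, with at most $(3^p+1)/2$ segments for any $n$ (Mairal and Yu (2012)). For PR, counting all vertices gives only $O(n^{2p})$.

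Path-following algorithms for piecewise linear losses were developed by Li and Zhu (2008) and Pang, Vanderbei, Liu and Zhao (2017). Černý, Hladík and Rada (2020) minimize rank dispersions by walking on a hyperplane arrangement. The closest probabilistic result is that of Portnoy (1991), who bounded the number of regression quantile breakpoints by $O_p(n\log n)$ for fixed $p$. Li and Singer (2018) and Sharma (2026) give polynomial smoothed bounds for the least squares lasso. These results, like the analyses of the simplex method by Borgwardt (1987) and Spielman and Teng (2004), rely on independent rows. In (1.1), $M$ rows are generated by only $n$ observations. We know of no published result giving even the order of the number of steps.

We obtain an almost sure law with an explicit constant for fixed $p$, covering adaptive weights and Cauchy errors under conditions A1–A3 below. It follows from a theorem that holds simultaneously for all line segments in a random tiling. For well-conditioned Gaussian data with equal weights, we show that $n^2\sqrt p$ is an upper bound in expectation, and that it is sharp for dense signals up to a small proportional dimension.

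Section 2 treats fixed dimension and Section 3 diverging dimension. Section 4 gives two examples, and Section 5 concludes. The proofs are in the appendices.

## 2. The Penalized Rank Regression Path

For continuous data, $\hat\beta_\lambda$ is unique except at finitely many $\lambda>0$, and is piecewise constant (Lemma 1). Its number of jumps $N$ is the *number of steps*. Any algorithm that lists the exact path must produce $N+1$ points.

Let $Q(b)=E\{|r_e(b)|-|y_e|\}$. We use three assumptions.

- **(A1)** The vector $x_i$ has moments of all orders, and a density that is bounded away from zero on some open set.
- **(A2)** The density $f$ has bounded variation.
- **(A3)** The positive weights satisfy $\hat w_j\to w_j\in(0,\infty]$ almost surely, with $w_j<\infty$ if $\beta^0_j\ne0$. Let $\beta(\lambda)$ minimize $Q(b)+\lambda\sum w_j|b_j|$, where $\infty\cdot0=0$, and let $A(\lambda)$ be its support. For almost every $\lambda>0$, $|\partial_jQ(\beta(\lambda))|<\lambda w_j$ for all $j\notin A(\lambda)$.

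Let $g$ be the density of $\varepsilon_1-\varepsilon_2$. For a set $A$ of $k$ coordinates, identify $\mathbb R^A$ with the vectors supported in $A$. Take disjoint pairs $e_1,\dots,e_k$, and put $z_l=(x_{e_l})_A$ and $\omega_l=g(x_{e_l}^T(b-\beta^0))$. For $b,s\in\mathbb R^A$ define
$$\gamma_A(b,s)=\frac k2\,\frac{E\{\omega_1\cdots\omega_k\,|\det(z_1,\dots,z_k)\det(s,z_2,\dots,z_k)|\}}{E\{\omega_1\cdots\omega_k\det(z_1,\dots,z_k)^2\}},\qquad\gamma_\emptyset=0.$$

**Theorem 1.** *Let $p$ be fixed and assume A1–A3. Put $s(\lambda)=(w_j\operatorname{sign}\beta_j(\lambda))_{j\in A(\lambda)}$. Then, almost surely,*
$$\frac NM\to\Lambda=\int_0^\infty\gamma_{A(\lambda)}(\beta(\lambda),s(\lambda))\,d\lambda. \tag{2.1}$$
*The limit is finite, and it is positive if $\beta^0\ne0$.*

**Remark 1.** The errors need no moments. Adaptive weights converge as required, because $\tilde\beta$ is strongly consistent. The strict inequality in A3 holds for almost every choice of the finite $w_j$. Indeed, once $\lambda$ and the other weights are fixed, it can fail at $j$ for only one value of $w_j$.

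For normal data the constant can be read from the population version of the R³ path. This is the polygon of minimizers of $\operatorname{var}(y-x^Tb)+\lambda\sum w_j|b_j|$. Let its knots be $0=\beta^{(0)},\beta^{(1)},\dots$, and let $k_l$ variables be active on its $l$th segment. Define
$$\theta_l=\arccos\operatorname{corr}(y-x^T\beta^{(l-1)},\,y-x^T\beta^{(l)}),\qquad\chi_k=\frac{k\,\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)},\quad\chi_0=0.$$

**Corollary 1.** *If $x_i$ and $\varepsilon_i$ are normal, the integral in (2.1) equals*
$$\Lambda=\frac1\pi\sum_l\chi_{k_l}\theta_l. \tag{2.2}$$

**Remark 2.** On average, $M\theta_l/\pi$ pairs of residuals change order between two consecutive knots. The factor $\chi_k$ is the additional cost of moving along edges of the arrangement. It equals $1,4/\pi,3/2,\dots$, and $\chi_k=\sqrt{2k/\pi}+O(1)$. The same numbers give the average distortion of Voronoi paths (Edelsbrunner and Nikitenko (2020)).

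Theorem 1 rests on a uniform result. Let $L_A$ be the restriction of $L$ to $\mathbb R^A$. Call $b$ a *vertex* if $\partial L_A(b)$ has nonempty interior, and call this subdifferential its *tile*. Tiles have disjoint interiors. This duality between hyperplanes and tiles is that of de Bruijn (1981). While the support and signs of $\hat\beta_\lambda$ stay fixed, the path visits the vertices whose tiles meet a certain ray.

**Theorem 2.** *Let $p$ be fixed and assume A1–A2. Fix $A\ne\emptyset$ and a compact set $B\subset\mathbb R^A$, and put $K=\lfloor n^{1/128}\rfloor^{32}$. Almost surely, for all large $n$, the following holds for every $b\in B$, $t\in\partial L_A(b)$ and unit vector $s$. The number of tiles meeting $[t,t+Ks]$, and the number whose interiors meet it, are both within $Kn^{-1/300}$ of $K\gamma_A(b,s)$.*

Since no segment is exceptional, the ray may depend on the data in any way.

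## 3. Diverging Dimensionality

When $p$ grows, three or more residuals can be tied at once, and tiles become linear images of products of permutahedra. A different argument handles this case.

**Theorem 3.** *Let $(y_i,x_i)$ be normal, with a covariance matrix $\Psi$ whose eigenvalues lie in $[1/\kappa,\kappa]$, and let all weights equal one. There are $c,C>0$, depending only on $\kappa$, for which the following hold.*

1. *If $p\le n/2$, then $EN\le Cn^2\sqrt p$.*
2. *If $p\le cn$ and at least $p/\kappa$ coefficients satisfy $|\beta^0_j|\ge1/(\kappa\sqrt p)$, then $EN\ge cn^2\sqrt p$.*
3. *If $\operatorname{cov}(x_i)=I$ and $p=o(n)$, then $EN=M\Lambda+o(n^2\sqrt p)$, with $\Lambda$ given by (2.2).*

## 4. Examples

### 4.1. The three-dimensional example

Leng's example has $\beta^0=(3,1.5,0)^T$, normal covariates with covariances $0.5^{|i-j|}$, and standard normal errors. With adaptive weights, A3 holds and the population knots are $0$, $(3,0,0)^T$ and $\beta^0$. The angles are $0.730$ and $0.983$, so
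$$\Lambda\approx(0.730+0.983\cdot4/\pi)/\pi\approx0.63.$$
For $n=20$ this gives about 120 steps, against the 145 reported for one sample. For $n=1000$ it gives about 315,000.

### 4.2. Equal coefficients

Take $x_i\sim N(0,I)$ and $\varepsilon_i\sim N(0,\sigma^2)$. Let the coefficients have equal magnitudes, and keep $\sigma$ and the Euclidean norm $|\beta^0|>0$ fixed. The population path is a single segment. If $p\to\infty$ and $p=o(n)$, then
$$EN\sim\frac{\arctan(|\beta^0|/\sigma)}{\sqrt{2\pi^3}}\;n^2\sqrt p.$$

## 5. Conclusion

Under A1–A3 and with a nonzero signal, the PR path has quadratically many steps in fixed dimension, while the R³ path has boundedly many. In the dense Gaussian setting of Theorem 3, the dimension adds a factor $\sqrt p$. These results concern exact paths, and give no lower bound for a single fit or an approximate path. The constant when $p/n$ has a positive limit, the range $p>n/2$, and non-Gaussian data in growing dimension remain open.

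## Appendix A. Proofs for Fixed Dimension

### A.1. Geometry

Let $\Pi$ be the permutahedron whose vertices are the permutations of $(2i-n-1)_{i\le n}$. Then $L(b)=\max_{a\in\Pi}a^T(y-Xb)$. We use the following standard facts (see Postnikov (2009)).

The $k$-dimensional faces $F$ of $\Pi$ correspond to ordered partitions of $\{1,\dots,n\}$ into $n-k$ blocks. A face is the orthogonal product of the permutahedra of its blocks, translated by a center $a_F$ that is constant on blocks. The factor for a block of size $m$ has volume $2^{m-1}m^{m-3/2}$. Its facets lie at distances $\{mj(m-j)\}^{1/2}$, $1\le j<m$, from its center.

Let the columns of $U_F$ be an orthonormal basis of the directions of $F$, so that $U_F^Ta_F=0$. The maximizing face $F(b)$ is given by the ordered tie classes of the residuals, and $\partial L(b)=-X^TF(b)$. Call $b$ *basic* if $\dim F(b)=|\operatorname{supp}b|$.

**Lemma 1.** *Suppose $(y,X)$ has a density and $n\ge p+2$. Almost surely there are finitely many basic points and, for all positive weights, the solution is unique and basic except at finitely many $\lambda$. Each point is optimal on an interval of $\lambda$, possibly empty.*

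*Proof.* Almost surely the matrices $U_F^TX_A$ and $U_F^T(y,X_A)$ have full rank, as do $X_A^T(a_F,U_F)$ for $\dim F\le p$. Hence $\dim F(b)\le|\operatorname{supp}b|$, and $(A,F)$ determines a basic point.

Suppose a nonbasic solution has support $A$, signs $\sigma_j$ and face $F$. Then $M\lambda(\hat w_j\sigma_j)_{j\in A}$ lies in $X_A^T\operatorname{aff}F$, an affine space that misses the origin. This allows at most one $\lambda$ for each $(A,\sigma,F)$. For other $\lambda$ the solution set is finite and convex. The last claim holds because the objective is affine in $\lambda$. ∎

### A.2. Local estimates

By A2, $f$ is bounded, and $g$ is bounded and Lipschitz with $g(0)>0$. Fix $A$ with $|A|=k$, and write $L$ for $L_A$, $\gamma$ for $\gamma_A$ and $z_e=(x_e)_A$. The Hessian of $Q$ on $\mathbb R^A$ is $H(b)=2E(\omega_1z_1z_1^T)$. It is Lipschitz and positive definite, and
$$\det H(b)=\frac{2^k}{k!}E\{\omega_1\cdots\omega_k\det(z_1,\dots,z_k)^2\}. \tag{A.1}$$
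Thus $\gamma$ is locally Lipschitz.

An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$. Write $\xi\prec u$, or $\xi=O_\prec(u)$, if $|\xi|\le n^\eta u$ is overwhelming for every $\eta>0$, uniformly in deterministic parameters. Such bounds survive unions of polynomially many events.

By A1, $\max|x_i|\prec1$. We apply the next lemma to kernels truncated at $|x_i|\le n^\eta$. Truncation changes their means by $O(n^{-D})$ for every $D$.

**Lemma 2.** *Fix $b$ and $1\le R\le\sqrt n$. Call $e$ near if $M|r_e(b)|\le R$.*

(a) *Let $\Phi$ be a function of the data in $j$ disjoint pairs, with $|\Phi|\le1$, that vanishes unless all $j$ pairs are near. Then $\sum(\Phi-E\Phi)\prec R^{j-1/2}$, where the sum is over all such tuples.*

(b) *The number of near pairs sharing an index with another near pair is $O_\prec(1)$.*

*Proof.* Let $I_e$ indicate that $e$ is near. The residuals are independent with bounded densities. By removing leaves successively, all edges of a forest with $d$ edges are near with probability at most $(CR/M)^d$.

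Consider a connected multigraph with $v$ vertices. Using a spanning tree, the sum of $E\prod_e(I_e+R/M)$ over its labelings is at most
$$Cn^v(R/M)^{v-1}\le CR(R/n)^{v-2}.$$
This is $O(R)$ for $v\ge2$ and $O(1)$ for $v\ge3$. The latter bound shows that all moments of the count in (b) are bounded.

For (a), expand the $2q$th moment and use $|\Phi-E\Phi|\le C\prod(I_e+R/M)$. A term vanishes unless every tuple shares an index with another tuple. In a surviving term, at least $2q$ of the $2qj$ edges lie in components with two or more edges, counted with multiplicity. There are therefore at most $2qj-q$ components, and the moment is $O(R^{2qj-q})$. Markov's inequality completes the proof. ∎

Put $\ell=\lfloor n^{1/128}\rfloor$, so that $K=\ell^{32}$. Let $|T|_s$ denote the $(k-1)$-dimensional volume of the projection of $T$ on $s^\perp$.

**Lemma 3.** *The following bounds hold simultaneously for all $b$ in a compact set and all $t\in\partial L(b)$.*

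(a) *For $1\le R\le n^{1/3}$, the ball of radius $R/M$ about $b$ meets $O_\prec(R)$ hyperplanes $\{r_e=0\}$. Only $O_\prec(1)$ of these share an index with another of them.*

(b) *Every $t'$ with $|t'-t|\le n^{3/10}$ belongs to some $\partial L(b+u/M)$. Every such $u$ satisfies $|u-H(b)^{-1}(t'-t)|\prec(1+|t'-t|)^{1/2}$.*

(c) *The unit ball about $t$ meets $O_\prec(1)$ tiles, each of diameter $O_\prec(1)$.*

(d) *Fix an orthonormal frame containing $s$. Let $\mathcal C$ be the cube in this frame with center $t$ and side $\ell$. Then*
$$\sum_{T\subset\mathcal C}|T|_s=\ell^k\gamma(b,s)+O_\prec(\ell^{k-1/2}).$$
*The same holds if we retain only tiles containing a ball of radius $n^{-2}$.*

*Proof.* Part (a) follows from Lemma 2 on an $n^{-10}$-net, with dyadic $R$. Consequently, each subgradient is within $O_\prec(1)$ of the gradient at a nearby net point.

For $b$ and $u$ in such nets, with $|u|\le n^{1/3}$, the increment $\nabla L(b+u/M)-\nabla L(b)$ is a sum over pairs. Its mean is $H(b)u+O(|u|^2/M)$. Lemma 2(a) therefore gives, for all $b$, all $|u|\le n^{1/3}$ and all $t'\in\partial L(b+u/M)$,
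$$|t'-t-H(b)u|\prec(1+|u|)^{1/2}.$$
Now take any $t'$ with $|t'-t|\le n^{3/10}$. By this estimate, the convex function $L(\cdot)-t'^T(\cdot)$ increases outward on the sphere $|u|=n^{1/3}$. Its minimizers thus exist and lie inside the sphere. This proves (b).

A vertex is determined by $k$ hyperplanes. By (a), a unit ball in the $u$-coordinates contains $O_\prec(1)$ vertices, and their tiles have diameter $O_\prec(1)$. Together with (b), this proves (c).

For (d), move $b$ to a net point and put $\mathcal P=H(b)^{-1}(\mathcal C-t)$. Replace the condition $T\subset\mathcal C$ by the condition that the vertex has $u\in\mathcal P$. By (b) and (c), this affects only vertices within $O_\prec(\sqrt\ell)$ of $\partial\mathcal P$, and there are $O_\prec(\ell^{k-1/2})$ of them. By (a), only $O_\prec(\ell^{k-1})$ vertices in $\mathcal P$ lie on two hyperplanes with a common index.

Each remaining vertex comes from exactly $k$ disjoint pairs. Its tile is a translate of $\sum_l[-z_{e_l},z_{e_l}]$, so
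$$|T|_s=2^{k-1}\sum_l|\det(s,z_{e_j}:j\ne l)|.$$
Given the covariates, $Mr_e(b)$ has density $M^{-1}g(x_e^T(b-\beta^0)+\rho/M)$ at $\rho$. The $k$ hyperplanes therefore meet in $\mathcal P$ with conditional probability
$$M^{-k}|\det(z_1,\dots,z_k)|\,\frac{\ell^k}{\det H(b)}\Big\{\prod_l\omega_l+O\big(\ell\max_l|z_l|/M\big)\Big\}.$$
There are $M^k\{1+O(1/n)\}/k!$ sets of disjoint pairs. By (A.1), the sum over these sets has mean $\ell^k\gamma(b,s)+O(\ell^k/n)$. Lemma 2(a) bounds its fluctuation.

Finally, requiring $|\det(z_1,\dots,z_k)|\ge1/n$ changes the mean by $O(\ell^k/n)$. With overwhelming probability, all tiles meeting this requirement contain a ball of radius $n^{-2}$. ∎

### A.3. Proof of Theorem 2

Lemma 3(d) gives the count averaged over parallel segments. To treat a single segment, we set aside a few observations and let them shift the tiling randomly. This resembles the sprinkling technique of percolation theory.

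Let $T^+$ be the $n^{-8}$-neighborhood of a tile $T$. Let $T^-$ consist of the points whose $n^{-8}$-ball lies in $T$. With overwhelming probability, each segment in the theorem is within $n^{-9}$ of a segment
$$S=\{\nabla L(b)+v_0+\theta s:0\le\theta\le K\},\qquad|v_0|\le\ell,$$
with $(b,v_0,s)$ in a deterministic net of polynomial size. Fix this triple and either sign, and let $N_S$ count the sets $T^\pm$ meeting $S$. By the Borel–Cantelli lemma, it suffices to prove
$$N_S-K\gamma(b,s)\prec K\ell^{-1/2}. \tag{A.2}$$

*Step 1: splitting the sample.* Take a set $I$ of $\lfloor n\ell^{-24}\rfloor$ indices, and let $L'$ be the loss of the other observations. Put $d=H(b)^{-1}s$ and $b_\theta=b+\theta d/M$.

For $i\in I$, let $W_i(\theta)$ be the change in the gradient of $\sum_{j\notin I}|r_{ij}|$ between $b$ and $b_\theta$. Replace $W_i$ by zero if more than one of these hyperplanes meets $[b,b_K]$. Put $W=\sum_{i\in I}W_i$. Given the data outside $I$, the $W_i$ are independent, and each jumps with probability $O_\prec(K/n)$. Hence $W$ has $O_\prec(\ell^8)$ jumps, each of size $O_\prec(1)$.

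Divide $[0,K]$ into $\ell^{16}$ cells $[\theta_l,\theta_l+\ell^{16}]$. Let $n_l(v)$ count the tiles of $L'$ for which $T^\pm$ meets
$$\{\nabla L'(b)+v_0-v+\theta s:\theta\text{ in cell }l\}.$$
Let $\mathcal D\subset s^\perp$ be a centered cube of side $\ell$. Simultaneously for all $l$ and $|v|\le\ell^{10}$,
$$n_l(v)\prec\ell^{16},\qquad\ell^{1-k}\int_{\mathcal D}n_l(v+v')\,dv'=\ell^{16}\{\gamma(b,s)+O_\prec(\ell^{-1/2})\}. \tag{A.3}$$

The first bound follows from Lemma 3(c). For the second, the shifted segments sweep out $\ell^{15}$ cubes, and we apply Lemma 3(d) to each. Tiles near the boundary of a cube contribute $O_\prec(\ell^{k-1})$. Passing to $T^+$ changes a projected volume by $O_\prec(n^{-8})$. If $T$ contains a ball of radius $n^{-2}$, then $T^-$ contains a copy of $T$ scaled by $1-n^{-6}$. This proves (A.3).

*Step 2: concentration of $\tilde N=\sum_ln_l(W(\theta_l))$.* By A2, $f\ge c$ on some interval $[\epsilon_0-3\delta,\epsilon_0+3\delta]$. By A1, there are cubes $D_1,D_2\subset\mathbb R^p$ on which the covariate density is at least $c$, and such that
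$$(x-x')^Td\ge c,\qquad|(x-x')^T(b-\beta^0)|\le\delta\qquad(x\in D_1,\ x'\in D_2).$$
Their side length and $c$ can be chosen independently of $(b,s)$.

Call $j\notin I$ an *anchor* if $x_j\in D_2$, $|\varepsilon_j-\epsilon_0|\le\delta$, and $M|r_{jj'}(b)|>n^{1/3}$ for all other $j'\notin I$. By a binomial tail bound and Lemma 2, there are at least $cn$ anchors with overwhelming probability.

Condition on the data outside $I$. For an anchor $j$, the hyperplane of $\{i,j\}$ is crossed at time $\theta$ when
$$\varepsilon_i=\varepsilon_j+(x_i-x_j)^T(b_\theta-\beta^0).$$
Thus $(x_i,\theta)$ has density at least $c/M$ on $D_1\times[0,K]$. On this event no other hyperplane $\{i,j'\}$ with $j'\notin I$ is crossed, since that would force $M|r_{jj'}(b)|\prec K$. In particular, these events are disjoint for different anchors. The jump of $W_i$ is $2(x_i-x_j)_A$.

The law of $W_i$ therefore has a mixture component of weight $cK/n$ with the following form. The jump time is uniform on $[0,K]$, and the jump has an independent summand $\xi_i$ that is uniform on a cube of fixed size in $\mathbb R^k$. Realize this mixture, and condition on everything except the $\xi_i$.

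Group the cells into $\ell^4$ equal consecutive sections. With overwhelming probability, each section contains at least $c\ell^4$ of these special jumps. Let $Y_h$ be the contribution of section $h$ to $\tilde N$. Then $Y_h\prec K\ell^{-4}$ uniformly over the values of the $\xi_i$.

The variable $Y_h$ depends only on sections up to $h$. It depends on section $h-1$ only through the sum $\Xi$ of the $\xi_i$ in that section. The coordinates of $\Xi$ are independent, with symmetric unimodal densities bounded by $C\ell^{-2}$. Shifting $\Xi$ by $v'\in\mathcal D$ thus changes its law by at most $C/\ell$ in total variation. By (A.3), for $h\ge2$,
$$E(Y_h\mid\text{sections up to }h-2)=K\ell^{-4}\{\gamma(b,s)+O_\prec(\ell^{-1/2})\}.$$
Azuma's inequality, applied separately to even and odd $h$, bounds the remaining fluctuation by $O_\prec(K\ell^{-2})$. Hence
$$\tilde N-K\gamma(b,s)\prec K\ell^{-1/2}. \tag{A.4}$$

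*Step 3: comparison with $N_S$.* Now choose $I$ uniformly at random, independently of the data. Let $B_l$ be the ball of radius $\ell^{17}/M$ about $b_{\theta_l}$. Call cell $l$ *bad* if $B_l$ meets a hyperplane with an index in $I$.

By Lemma 3(a), on an overwhelming set of data the following conditional expectations over $I$ are bounded as stated:

- the number of hyperplanes crossing $[b,b_K]$ with both indices in $I$, by $\ell^{33-48}$;
- the number of crossing hyperplanes that have an index in $I$ and share an index with another crossing hyperplane, by $2\ell^{1-24}$;
- the number of bad cells, by $2\ell^{16+18-24}$.

With conditional probability at least $1/2$, the first two counts vanish and the third is at most $\ell^{11}$. In that case, for each good cell, $L-L'$ is affine on $B_l$ with gradient $\nabla L(b)-\nabla L'(b)+W(\theta_l)$.

By Lemma 3(b), the vertices counted in cell $l$ lie in $B_l$, both for $L$ and for $L'$. Here we use $|W|\le\ell^9$ and the fact that $L'$ has $M\{1-O(\ell^{-24})\}$ pairs. The two counts therefore agree in every good cell. Each bad cell contributes $O_\prec(\ell^{16})$, and each cell endpoint causes $O_\prec(1)$ double counts. Thus $|N_S-\tilde N|\le\ell^{29}$.

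By Markov's inequality, on an overwhelming set of data the conditional probability that (A.4) or the bounds for $L'$ and $W$ fail is below $1/2$. Some $I$ therefore has all the required properties. Since $N_S$ does not depend on $I$, (A.2) follows. ∎

### A.4. Proof of Theorem 1

We return to $L$ on $\mathbb R^p$. The strong law for U-statistics and convexity give, almost surely, $\{L-L(0)\}/M\to Q$ uniformly on compact sets. The subgradients of $L/M$ likewise converge to $\nabla Q$ (Rockafellar (1970, Theorems 10.8 and 24.5)).

The function $Q$ is strictly convex and minimized at $\beta^0$. All solutions satisfy $L(b)\le L(0)$, so they eventually lie in a fixed ball. They vanish for $\lambda$ above a constant $\lambda_1$.

Consider a path value that is optimal at $\lambda$, with support $A$ and signs $\sigma_j$. It is a vertex of $L_A$ whose tile contains $-M\lambda\hat s$, where $\hat s=(\hat w_j\sigma_j)_{j\in A}$. Cover these points of the ray greedily by segments of length $K$. By Theorem 2, an interval $\mathcal I$ of $\lambda$ contains at most
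$$C(M|\mathcal I||\hat s|+K) \tag{A.5}$$
path values with this sign pattern.

Suppose first that $A$ contains some $j$ with $w_j=\infty$. Optimality supplies $t\in\partial L(b)/M$ with $t^T(b-\beta^0)\le C\lambda|b-\beta^0|$. Local strong convexity of $Q$ gives $|b-\beta^0|\le C\lambda+o(1)$, and hence $\lambda\hat w_j=|t_j|\le C\lambda+o(1)$. As $\hat w_j\to\infty$ for each such $j$, we obtain $\lambda|\hat s|=o(1)$ uniformly. By (A.5), these patterns contribute $o(M)$. For all other patterns $\hat s$ is bounded.

Now let $\lambda_0$ satisfy the strict inequalities in A3. If $\lambda_n\to\lambda_0$, all solutions converge to $\beta(\lambda_0)$ and eventually have its support and signs. The sign pattern is thus eventually constant on a neighborhood of $\lambda_0$.

On a compact interval $\mathcal I$ in that neighborhood, the solutions converge uniformly to $\beta(\lambda)$. Each path value there has a tile meeting $-M\mathcal I\hat s$. Conversely, each tile whose interior meets this segment gives a path value. Cut the segment into pieces of length $K$. At most one tile interior contains any given cut point, so Theorem 2 gives
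$$M\int_{\mathcal I}\gamma_{A(\lambda)}(\beta(\lambda),s(\lambda))\,d\lambda+o(M)$$
steps in $\mathcal I$.

Finitely many disjoint intervals of this kind cover all but an arbitrarily small part of $(0,\lambda_1)$. The remainder is controlled by (A.5), which proves (2.1). The integrand is bounded, and it is positive whenever $\beta(\lambda)\ne0$. ∎

### A.5. Proof of Corollary 1

Let $z_1,\dots,z_k$ be standard normal. A unit normal $u$ to $z_2,\dots,z_k$, with random sign, is uniform and independent of their Gram determinant. Also $E|u_1|=\chi_k/k$. Integrating out $z_1$ gives
$$\frac{E|\det(z_1,\dots,z_k)\det(s,z_2,\dots,z_k)|}{E\det(z_1,\dots,z_k)^2}=\sqrt{\frac2\pi}\,\frac{\chi_k}k\,|s|. \tag{A.6}$$
Put $\sigma_b^2=\operatorname{var}(y-x^Tb)$ and $V=\operatorname{cov}(x_A\mid y-x^Tb)$. Weighting by $\omega_l$ gives $z_l$ the law $N(0,2V)$. Hence
$$\gamma_A(b,s)=\frac{\chi_k\,|V^{-1/2}s|}{2\sqrt\pi}. \tag{A.7}$$

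Up to an additive constant, $Q(b)=2\sigma_b/\sqrt\pi$. So $\beta(\lambda)$ traverses the population lasso path monotonically. On each segment, $s=-H\beta'$ with $H=2V/(\sqrt\pi\sigma_b)$. Thus (A.7) equals $\chi_k(\beta'^TV\beta')^{1/2}/(\pi\sigma_b)$. This is $\chi_k/\pi$ times the angular speed of the centered residual in $L^2$. Integration gives (2.2). ∎

## Appendix B. Proof of Theorem 3

We may assume that $n$ is large, that $p\le n/2$, and that the rows of $\Omega=(y,X)$ have mean zero. Constants depend only on $\kappa$ unless indicated. In this appendix the penalty is written $\lambda\|b\|_1$, absorbing $M$. The corresponding population solution is $b^*$.

### B.1. Integral formulas

We sum over bases, as in the density formula of Koenker and Bassett (1978). We count boundary crossings in the manner of Kac and Rice (Azaïs and Wschebor (2009)). Only affine changes of variables are needed.

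A *basis* is a triple $(A,s,F)$ with $s\in\{\pm1\}^A$ and $|A|=\dim F=k\ge1$. Put
$$U=U_F,\quad G=U^TX,\quad J=U^TX_A,\quad b=J^{-1}U^Ty,\quad r=y-X_Ab.$$
Define $a=a_F+U\alpha$ by $X_A^Ta=\lambda s$, and put $t=X^Ta$. The derivative of $\alpha$ in $\lambda$ is $\dot\alpha=J^{-T}s$.

The basis is optimal at $\lambda$ exactly when $\operatorname{sign}b=s$, the residual $r$ has face $F$, $a\in F$, and $|t_j|\le\lambda$ for $j\notin A$. As $\lambda$ decreases, optimality ends in one of two ways. Either $a$ leaves $F$, which we call a *release*, or some $t_j$ leaves $[-\lambda,\lambda]$, which we call an *entry*. Apart from the first step, $N$ counts releases and entries.

Vertices of the permutahedron of a block of size $m$ have squared norm $(m^3-m)/3$. Therefore, for $a\in F$,
$$n^3/4\le|a_F|^2\le|a|^2\le n^3/3,\qquad|\alpha|^2\le Ck^3. \tag{B.1}$$

Let $X_\perp$ be the projection of $X$ orthogonal to $U$ and $a_F$, and put $\zeta=(b,r,G,X_\perp)$. The data are parametrized by $(\zeta,X^Ta_F)$, with Jacobian $|\det J|$. Substitute $X^Ta_F=t-G^T\alpha$, with $t_A=\lambda s$, and let $\varphi$ be the density of $\Omega$ at the resulting point. For fixed $\lambda$, the law of the data on the event that the basis is optimal is
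$$(\det J)^2\,\varphi\;d\zeta\,d\alpha\,dt_{A^c}, \tag{B.2}$$
restricted by the optimality conditions.

Next let $\alpha$ range over a facet with unit normal $\nu$, and use $\lambda$ as a coordinate. The probability of crossing that facet is the integral of $(\det J)^2|\nu^T\dot\alpha|\varphi$. Similarly, the probability of crossing $t_j=\pm\lambda$ is the integral of $(\det J)^2|G_j^T\dot\alpha\mp1|\varphi$, with $\lambda$ replacing $t_j$. For fixed $\zeta$, these substitutions are affine. They are injective when their Jacobians are nonzero, and have null images otherwise. Simultaneous crossings have probability zero.

### B.2. Three lemmas

For the basis optimal at a fixed $\lambda$, put $h=\|b\|_1+\sqrt k$. Let $D=\sum(m-2)_+$, where the sum is over its block sizes. Both are zero when $b=0$.

With $V$ as in A.5, put $\tilde s=V^{-1/2}s$. If $\Psi_A=\operatorname{cov}(y,x_A)$, then $|\tilde s|^2$ is the quadratic form of $\Psi_A^{-1}$ at $(s^Tb,s)$. Hence $|\tilde s|\asymp h$.

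For each $b$, write $X=r\mu_b^T+\Xi$, using the population regression of $x$ on $y-x^Tb$. Put $\xi=V^{-1/2}\Xi_A^Ta/|a|$, and note that $|\xi|\le\|\Omega\Psi^{-1/2}\|$. Let $E'$ denote expectation under (B.2), conditionally on the basis and $(b,r,\alpha,t)$.

**Lemma 4.** *Let $\nu$ be a unit vector determined by the conditioning. Then $E'(\nu^T\dot\alpha)^2\le4|\tilde s|^2/k$. If $|\xi|^2\le9n$, then*
$$E'|\nu^T\dot\alpha|=\sqrt{2/\pi}\,(\chi_k/k)\,|\tilde s|\,\{1+O(k/n)\}.$$

*Proof.* For fixed $b$, the density $\varphi$ factors into Gaussian densities of $r$ and $\Xi$. Moreover $J=U^T\Xi_A$, and the conditioning fixes $\Xi^Ta$. Rotate $U$ so that $\alpha$ lies along the first axis and $\nu$ lies in the span of the first two.

Before weighting by $(\det J)^2$, the rows of $JV^{-1/2}$ are
$$Z=\sqrt v\,z_1+\sqrt{1-v}\,\xi,\quad z_2,\ \dots,\ z_k,$$
where the $z_i$ are independent standard normal vectors and $v=|a_F|^2/|a|^2\ge1/2$.

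The determinant has second moment $(k-1)!\,E|Z|^2\ge k!/2$. By Cramer's rule, the numerator of $\dot\alpha_i$ is the determinant with row $i$ replaced by $\tilde s$. Its second moment is $(k-1)!|\tilde s|^2$ for $i=1$, and at most $(k-2)!|\tilde s|^2E|Z|^2$ for $i\ge2$. Thus $E'\dot\alpha_i^2\le2|\tilde s|^2/k$, which proves the first claim.

If $|\xi|^2\le9n$, then (B.1) gives $E|Z-z_1|^2\le Ck(k/n)^2$. By the same moment formulas, replacing $Z$ by $z_1$ changes the determinant by $O(k/n)\sqrt{k!}$ in $L^2$. It changes each numerator by $O(k/n)\sqrt{(k-1)!}\,|\tilde s|$. The second claim follows from the Cauchy–Schwarz inequality, rotation invariance and (A.6). ∎

**Lemma 5.** *We have $(Eh^4)^{1/2}\le C\min(p,n^4/\lambda^2)$. The integral of this bound over $\lambda>0$ is $O(n^2\sqrt p)$.*

*Proof.* We have $h^2\le2k(1+|b|^2)$ and $k\lambda^2=|X_A^Ta|^2\le n^3\|X\|^2$. Also $|b|\le2L(0)/m_*$, where $m_*=\min_{|u|=1}\sum_e|x_e^Tu|$. The variables $\|X\|/\sqrt n$ and $L(0)/n^2$ have bounded moments. It remains to prove the same for $n^2/m_*$.

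Let $X_c$ be the column-centered design. Then $\sum_e|x_e^Tu|\ge(n/2)\|X_cu\|_1$. For a fixed unit vector $u$, bounding the Gaussian density over an $\ell_1$ ball gives $P(\|X_cu\|_1\le3\tau n)\le(C\tau)^{n-1}$.

For small $\tau$, the event $\|X\|>\sqrt{n/\tau}$ has probability at most $e^{-cn/\tau}$. Off this event, use a $\tau^{3/2}$-net of the sphere with at most $(3\tau^{-3/2})^{n/2}$ points. This gives $P(m_*\le\tau n^2)\le(C\tau)^{n/5}$, which suffices. ∎

**Lemma 6.** *Fix $0<\eta\le1/4$. With probability tending to one as $p/n\to0$, uniformly in $\lambda$:*

- *$|b-b^*|\le(p/n)^{(1-\eta)/2}$ and $|\xi|^2\le9n$;*
- *either $k<\eta p$ or $D\le\eta k$.*

*Proof.* Write the U-statistic as an average of means of independent terms (Hoeffding (1963)). Symmetrization and contraction (Ledoux and Talagrand (1991, Theorem 4.12)) give
$$E\sup_{|u|\le\rho}\Big|\frac{L(b^*+u)-L(b^*)}M-Q(b^*+u)+Q(b^*)\Big|\le C\rho\sqrt{p/n}. \tag{B.3}$$
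The vector $b^*$ is bounded, and $Q$ is strongly convex on bounded sets. Hence $P(|b-b^*|>\rho)\le C\sqrt{p/n}/\rho$ for $\rho\le1$. The bound on $\xi$ follows from the Gaussian operator norm bound.

Fix $(A,s)$ with $k\ge\eta p$, and fix an unordered partition. We integrate (B.2) over all orderings of its blocks, subject to the two bounds just proved and without the constraints on $t_{A^c}$.

- Integration over $(G,X_\perp,t_{A^c})$ gives the density of $\Xi_A^Ta$ times the conditional second moment of $\det J$. By the proof of Lemma 4, this is at most $C^kk!\,n^{-3k/2}$.
- The residual cones of the different orderings are disjoint. Integration over $r$ gives at most $(2\pi\sigma_b^2)^{-k/2}\le C^k$.
- Integration over $b$ gives at most $C_\eta^kn^{-k/2}(n/k)^{\eta k/2}$.
- Integration over $\alpha$ gives $\operatorname{vol}F\le C^k\prod m^{m-2}$.

By Cayley's formula, the last product counts the forests whose components are the blocks. Such a forest has $k$ edges and $2k-D$ nonisolated vertices. For given $k$ and $D$, there are at most $\binom n{2k-D}(Ck)^k$ such forests.

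The total is therefore at most $C_\eta^k(k/n)^{D-\eta k/2}$. Sum over $D>\eta k$, over the at most $3^p\le C_\eta^k$ choices of $(A,s)$, and over $k$. The result is at most $\sum_{k\ge1}\{C_\eta(p/n)^{\eta/2}\}^k$, which tends to zero. ∎

### B.3. From crossings to a fixed penalty

There are at most $3^pn^n$ bases, and $P(\|\Omega\|>n^{3/5})\le\exp(-cn^{6/5})$. Up to an error $o(1)$, we may therefore count crossings only when $\|\Omega\|\le n^{3/5}$.

Changing $X^Ta_F$ by $\Delta$, with $\zeta$ fixed, adds the rank-one matrix $a_F(\Delta^Tb,\Delta^T)/|a_F|^2$ to $\Omega$. If this matrix has norm $\rho$, then $\log\varphi$ changes by $O(\rho\|\Omega\|+\rho^2)$. For $\|\Omega\|\le2n^{3/5}$ there are two consequences.

- **(F1)** Move $\alpha$ by a vector $\delta$ with $|\delta|\le3$, keeping $t$ fixed. Then $(\Delta^Tb,\Delta^T)=-\delta^TU^T\Omega$, so $\varphi$ changes by a factor $1+O(n^{-3/10})$.
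- **(F2)** Move $\lambda$ by at most $n^{9/10}/h$, keeping $\alpha$ and $t_{A^c}$ fixed. Then $\varphi$ changes by a bounded factor.

*Entries.* Move a crossing point from $\lambda$ to $\lambda+\delta$, where $0<\delta<n^{9/10}/h$, as in (F2). The map $(\lambda,\delta)\mapsto(\lambda+\delta,t_j)$ has unit Jacobian and lands in the optimality region. Images for different $j$ and signs are essentially disjoint, because $j$ maximizes $|t_j|$ outside $A$.

Since $|G_j|\le n^{3/5}$ and $E'|\dot\alpha|\le Ch$, the expected number of entries is at most
$$Cn^{-3/10}\int Eh^2\,d\lambda=o(n^2\sqrt p).$$

*Releases from a block of size $m\ge3$.* Multiply the component of $\alpha$ in this block by $1-\delta$, where $0<\delta<m^{-2}$. The displacement is at most one. The resulting map from the block's boundary times $(0,m^{-2})$ is injective. By the facet distances in A.1, its Jacobian is at least $cm$.

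By (F1), the crossing integral is at most $Cm$ times the integral of $|\nu^T\dot\alpha|$ under (B.2) and $d\lambda$. Here $\nu$ is a function of $\alpha$. These blocks have total size at most $3D$. By Lemma 4, their expected contribution $R_n$ satisfies
$$0\le R_n\le C\int E(Dh/\sqrt k)\,d\lambda. \tag{B.4}$$

*Releases from a block of size two.* The corresponding coordinate of $\alpha$ ranges over an interval of length $2\sqrt2$. For each $\zeta$, the sign of $\nu^T\dot\alpha$ determines the endpoint through which it exits. By (F1), the value of $\varphi$ there is $1+o(1)$ times its average over the interval. Put
$$P_\lambda=\frac1{2\sqrt2}\sum_{\text{blocks of size two}}|\nu^T\dot\alpha|.$$
The expected number of these releases lies between the two quantities
$$\{1+o(1)\}\int E\big(P_\lambda;\ \|\Omega\|\le n^{3/5}\pm1\big)\,d\lambda.$$
Lemma 4 gives $E'P_\lambda^2\le Ch^4$. Lemma 5 and the Cauchy–Schwarz inequality then remove the restriction on $\|\Omega\|$.

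Combining the three cases, uniformly for $p\le n/2$,
$$EN=\int_0^\infty EP_\lambda\,d\lambda+R_n+o(n^2\sqrt p). \tag{B.5}$$

### B.4. Completion of the proof

*Part 1.* Both $E'P_\lambda$ and $Dh/\sqrt k$ are at most $Ch^2$. Apply (B.4), (B.5) and Lemma 5.

*Part 2.* Strong convexity gives $|b^*-\beta^0|\le C\lambda\sqrt p/M$. Let $\lambda\le c_1M/\sqrt p$, and apply Lemma 6 with $\eta=1/(4\kappa)$. If $c_1$ and $p/n$ are small, its event has probability at least $1/2$, and on that event $|b-\beta^0|^2\le1/(2\kappa^3)$.

At most $p/(2\kappa)$ of the large coefficients can then be estimated as zero, so $k\ge p/(2\kappa)$. There are at least $k-2D\ge k/2$ blocks of size two. Lemma 4 and $|\tilde s|\ge c\sqrt k$ give $EP_\lambda\ge cp$. Integrating over this range of $\lambda$ in (B.5) proves the claim.

*Part 3.* Put $\lambda=M\tau/\sqrt p$, and use stars for population quantities. By Lemma 5, $h^2/p$ has $L^2$ norm at most $C\min(1,\tau^{-2})$. Its population counterpart obeys the same bound, since $\nabla Q$ is bounded. By (A.7), (B.4) and (B.5), it suffices to show that
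$$Dh/\sqrt k=o(p),\qquad E'P_\lambda=\frac{\chi_{k^*}|\tilde s^*|}{2\sqrt\pi}+o(p).$$
Here and below, convergence is in measure jointly over the data and over $\tau$ in a compact subset of $(0,\infty)$.

Lemma 6, with $\eta$ arbitrary, gives $D=o(p)$ and $|b-b^*|=o(1)$. This proves the first claim, because $h/\sqrt k\le1+|b|$. There are $k-O(D)$ blocks of size two, so Lemma 4 gives $E'P_\lambda=\chi_k|\tilde s|/(2\sqrt\pi)+o(p)$.

By (B.3), convexity and the bounded Hessian of $Q$, every subgradient of $L/M$ at $b$ is within $o(1)$ of $\nabla Q(b)=2(b-\beta^0)/(\sqrt\pi\sigma_b)$. Therefore $b$ is obtained by soft thresholding $\beta^0+\epsilon$, for some vector with $|\epsilon|=o(1)$, at the level
$$q=\frac{\sqrt\pi\,\sigma_{b^*}\tau}{2\sqrt p}.$$
Soft thresholding $\beta^0$ at the same level gives $b^*$. For each $\eta>0$, it follows that
$$|k-k^*|\le p|\epsilon|^2/\eta^2+\#\{j:\big||\beta_j^0|-q\big|\le\eta/\sqrt p\}.$$
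Since $\sigma_{b^*}$ is nondecreasing in $\tau$ and bounded below, the last term has integral $O(\eta p)$ over $\tau$. Thus $k-k^*=o(p)$ and $\chi_k-\chi_{k^*}=o(\sqrt p)$.

Finally, put $u=(b-\beta^0)_A=-qs+\epsilon_A$. For identity covariance,
$$|\tilde s|^2=k+\frac{(s^Tu)^2}{\sigma_b^2-|u|^2},$$
and the denominator is at least $1/\kappa$. We have $s^Tu=-qk+o(\sqrt p)$ and $|u|^2=q^2k+o(1)$. Hence $|\tilde s|^2-|\tilde s^*|^2=o(p)$, which proves the second claim. ∎
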